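# Barrier-Independent Spectral Bounds for the Preconditioned Interior Point–Proximal Method of Multipliers in General Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the two preconditioners that Bergamaschi, Gondzio, Martínez, Pearson and Pougkakiotis proposed for an interior point–proximal method of multipliers. Their eigenvalue bounds are independent of the barrier parameter $\mu$ for linear and separable quadratic programs, but can degenerate when the Hessian is singular and not diagonal. We determine the behaviour of both spectra for every solvable convex quadratic program, with no rank, nondegeneracy or strict complementarity assumption. Along bounded path-following iterates, the number of eigenvalues of the preconditioned augmented matrix that tend to zero equals the dimension of the solution set projected onto the quadratic variables. For the normal equations, all eigenvalues tend to one, apart from at most as many as the dimension of the set of optimal dual slacks. An update of the smallest possible rank makes the augmented system preconditioner $\mu$-independent for every convex quadratic program. When the costs are randomly perturbed no update is needed, and we obtain an explicit polynomial bound which is sharp up to an absolute constant.

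## 1 Introduction

Our subject is the convex quadratic programming (QP) problem

$$\min_x\ f(x)=c^Tx+\tfrac12x^TQx,\quad\text{s.t.}\quad Ax=b,\ \ x\ge0, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $Q\succeq0$. Linear programming (LP) is the case $Q=0$. A triple $(x^*,y^*,z^*)$ is optimal if

$$Ax^*=b,\qquad c+Qx^*=A^Ty^*+z^*,\qquad x^*,z^*\ge0,\qquad (x^*)^Tz^*=0. \tag{1.2}$$

The interior point–proximal method of multipliers (IP–PMM) [2] solves (1.1) through a sequence of regularized Newton systems, whose conditioning deteriorates as the barrier parameter $\mu$ decreases. Bergamaschi et al. [1] precondition these systems by replacing $Q$ with its diagonal and omitting columns of small weight from the normal equations. For LP and separable QP they prove eigenvalue bounds independent of $\mu$, provided that the dual regularization $\delta$ is of order $\mu$. For general QP, their theorem on the augmented system separates the negative eigenvalues from zero only by $\alpha_F$, the smallest eigenvalue of the diagonally scaled (1,1) block. When $Q$ is singular, $\alpha_F$ can be of order $\mu$, even if the solution is unique and nondegenerate.

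Later analyses retain quantities of this type. Gondzio, Pougkakiotis and Pearson [3] allow non-diagonal Hessian approximations, and refine the normal equations bound using the smallest singular value of the retained scaled columns. The bounds for inexact block-diagonal preconditioners in [4, 5, 6] are expressed through extremal eigenvalues of the preconditioned blocks. Asymptotic results for constraint preconditioners are known under standard nondegeneracy conditions [7]. Maximum weight basis preconditioners give uniform bounds [8, 9], but require a basis factorization at each iteration and, for QP, a factored form of $Q$.

These results leave open when the preconditioners of [1] are $\mu$-independent for general QP, and what can be done when they are not. We answer both questions. Our main result, Theorem 2, locates the reciprocal of every negative eigenvalue up to an additive constant, at an arbitrary iteration. Along path-following iterates it identifies the exact number and order of the eigenvalues that tend to zero. For the remaining eigenvalues it replaces $\alpha_F$ by a bound that is never worse and does not depend on $\mu$. Theorem 1 is the dual statement for the normal equations, and removes the dependence on $\delta$. Theorem 3 eliminates the small eigenvalues by a low-rank update, and Theorem 4 makes the constants explicit for perturbed data.

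Several of our tools have earlier sources. The role of both Schur complements in saddle-point stability is due to Zulehner [10]. The comparison of barrier Hessian ellipsoids with sublevel sets is classical, and is used in [11] to rescale conic linear programs. Estimates for the components of iterates without strict complementarity go back to [12]. We also use Hoffman's error bound [13], the Stewart–Todd theorem [14, 15], the standard additive coarse-space correction [16], and a quantitative Alexandrov theorem of the kind proved by Khanin and Zhang [17].

Section 2 recalls the preconditioners and introduces the quantities that govern them. Section 3 contains the spectral analysis and the update, Section 4 treats perturbed problems, and Section 5 concludes.

**Notation.** Subscripts on $x,y,z$ denote components, and the iteration index is omitted. Inequalities and absolute values of vectors are componentwise. We write $\|\cdot\|$ for the 2-norm and $\|v\|_M^2=v^TMv$ for $M\succeq0$. The direction space of a convex set is the span of the differences of its points. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

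## 2 Algorithmic Framework

### 2.1 The Newton system and its preconditioners

An iterate consists of a triple $(x,y,z)$ with $x,z>0$, together with parameters $\rho\ge0$ and $0<\delta\le\delta_0$, where $\delta_0$ is fixed. Let $\mu=x^Tz/n$, let $\Theta$ be diagonal with entries $x_i/z_i$, and let $\tilde Q=\operatorname{diag}(Q)$. Set

$$D=\Theta^{-1}+\rho I,\qquad F=Q+D,\qquad \tilde F=\tilde Q+D,\qquad \tilde G=\tilde F^{-1}.$$

Given $C_E>0$, obtain $E$ from $\tilde G$ by setting to zero the entries below $\tau=C_E\min\{\mu,1\}$. The matrices and preconditioners of [1] are

$$\begin{aligned}\tilde M_{NE}&=A\tilde GA^T+\delta I,& P_{NE}&=AEA^T+\delta I,\\ M_{AS}&=\begin{bmatrix}-F&A^T\\A&\delta I\end{bmatrix},& P_{AS}&=\begin{bmatrix}\tilde F&0\\0&P_{NE}\end{bmatrix}.\end{aligned} \tag{2.1}$$

Let $\alpha_F\le1\le\beta_F$ be the extremal eigenvalues of $\tilde F^{-1}F$, and let $\beta_{NE}=\lambda_{\max}(P_{NE}^{-1}\tilde M_{NE})$. By [1, Theorem 1], the eigenvalues of $P_{NE}^{-1}\tilde M_{NE}$ satisfy

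$$1\le\lambda\le1+\frac{C_E\mu}{\delta}\sigma_{\max}^2(A). \tag{2.2}$$

By [1, Theorem 3], those of $P_{AS}^{-1}M_{AS}$ lie in the union of

$$I_-=\big[-\beta_F-\sqrt{\beta_{NE}},\,-\alpha_F\big],\qquad I_+=\Big[\frac1{1+\beta_F},\,1+\sqrt{\beta_{NE}-1}\Big]. \tag{2.3}$$

If each row of $Q$ has at most $s\ge1$ nonzeros, then $Q\preceq s\tilde Q$, so $\beta_F\le s$. Hence, when $C_E\mu/\delta$ is bounded, only the endpoint $-\alpha_F$ can degenerate. We study that end of the spectrum through

$$H=F+\delta^{-1}A^TA.$$

### 2.2 Solution sets and path-following iterates

Fix an optimal triple, and write $f^*=f(x^*)$ and $\hat z(y')=c+Qx^*-A^Ty'$. The primal and dual solution sets are the polyhedra

$$\begin{aligned}\mathcal X^*&=\{x'\ge0:\ Ax'=b,\ Qx'=Qx^*,\ (z^*)^Tx'=0\},\\ \mathcal Y^*&=\{y':\ \hat z(y')\ge0,\ \hat z(y')_i=0\text{ whenever }x_i^*>0\}.\end{aligned} \tag{2.4}$$

Define

$$d_P=\dim(\tilde Q^{1/2}\mathcal X^*),\qquad d_D=\dim(A^T\mathcal Y^*).$$

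Thus $d_P=0$ means that the *quadratic variables*, those with $Q_{ii}>0$, have unique optimal values. Similarly, $d_D=0$ means that $z^*$ is unique. Let $\Pi_P$ and $\Pi_D$ be the orthogonal projectors whose kernels are the direction spaces of $\tilde Q^{1/2}\mathcal X^*$ and $A^T\mathcal Y^*$, respectively.

Put $r_p=b-Ax$, $r_d=c+Qx-A^Ty-z$ and $\underline\mu=\min_ix_iz_i$. A triple is *$R$-bounded* if $x$, $y$, $z$ and $A^Ty$ have $\infty$-norm at most $R$.

**Assumption 1.** The iterate and the fixed optimal triple are $R$-bounded, $(\|\tilde Q\|+\rho)\underline\mu\le R^2$, and

$$1+\frac{2x^Tz+6R(\|r_p\|_1+\|r_d\|_1)}{\underline\mu}+4R\sqrt{\frac{m\delta+n\rho}{\underline\mu}}\ \le\ \Lambda. \tag{2.5}$$

Any single iterate of a solvable problem satisfies this for some $R$ and $\Lambda$. We call a sequence of iterates *regular* if the same $R$ and $\Lambda$ serve throughout, $C_E$ is bounded, and $\mu\to0$. The condition on $R$ and $\Lambda$ amounts to bounded iterates, $x_iz_i\ge\gamma\mu$ for a fixed $\gamma>0$, and $r_p,r_d,\rho,\delta=O(\mu)$. This is the usual infeasible path-following regime, in which IP–PMM is analysed in [2]. Asymptotic statements refer to regular sequences, and their constants do not depend on the iterate.

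Let $L(x',y')=f(x')-(y')^T(Ax'-b)$ and $\mathcal B=[0,2R]^n$. We measure primal and dual suboptimality by

$$\Phi(x')=f(x')-f^*+2R\|Ax'-b\|_1,\qquad \Psi(y')=f^*-\min_{x'\in\mathcal B}L(x',y').$$

For every triple, expansion about $x$ gives

$$L(x',y)=L(x,y)+(z+r_d)^T(x'-x)+\tfrac12\|x'-x\|_Q^2. \tag{2.6}$$

Applied to an $R$-bounded optimal triple, this yields

$$\Phi(x')\ge(z^*)^Tx'+\tfrac12\|x'-x^*\|_Q^2+R\|Ax'-b\|_1. \tag{2.7}$$

Hence $\Phi\ge0$ on $\mathcal B$ and $\Phi=0$ on $\mathcal X^*$. Likewise $\Psi\ge0$, with equality on $\mathcal Y^*$. The *growth constants* $\Gamma_P,\Gamma_D\ge0$ are the smallest numbers such that

$$\begin{aligned}\operatorname{dist}(\tilde Q^{1/2}x',\tilde Q^{1/2}\mathcal X^*)^2&\le2\Gamma_P\Phi(x')&&\text{for }x'\in\mathcal B,\\ \operatorname{dist}(A^Ty',A^T\mathcal Y^*)^2&\le2\Gamma_D\Psi(y')&&\text{for }\|A^Ty'\|_\infty\le3R.\end{aligned} \tag{2.8}$$

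They depend only on the problem and on $R$. Their finiteness is a standard error bound.

**Lemma 1.** *If the optimal triple is $R$-bounded, then $\Gamma_P$ and $\Gamma_D$ are finite.*

*Proof.* By Hoffman's theorem [13], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So (2.4) and (2.7) give $\operatorname{dist}(x',\mathcal X^*)\le C(\Phi(x')+\sqrt{\Phi(x')})$ on $\mathcal B$. Since $\Phi$ is bounded there, $\Gamma_P<\infty$.

The vector $\hat z=\hat z(y')$ is bounded for $\|A^Ty'\|_\infty\le3R$. Hence there is a fixed $\kappa>0$ with $\kappa\|\tilde Q\|\le1$ such that $x^*-\kappa\hat z_ie_i\in\mathcal B$ whenever $\hat z_i<0$ or $x_i^*>0$. Evaluating $L(\cdot,y')$ at this point gives $\Psi(y')\ge\kappa\hat z_i^2/2$ for each such $i$. Every constraint defining $\mathcal Y^*$ is therefore violated by at most $\sqrt{2\Psi(y')/\kappa}$, and Hoffman's theorem applies again. ∎

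## 3 Spectral Analysis

We first record some consequences of Assumption 1. We have $L(x,y^*)\ge f^*$ and $\|y-y^*\|_\infty\le2R$. Also, (2.6) with $x'=x^*$ gives $f^*\ge L(x,y)-x^Tz-R\|r_d\|_1$. Therefore

$$L(x,y)\ge f^*-2R\|r_p\|_1,\qquad \Phi(x)\le x^Tz+R\|r_d\|_1+3R\|r_p\|_1. \tag{3.1}$$

Combining (2.6), the first part of (3.1), and $L(x',y)\le f^*+\Phi(x')$ gives

$$z^Tx'\le\Phi(x')+\tfrac12\Lambda\underline\mu\qquad\text{for all }x'\in\mathcal B. \tag{3.2}$$

The next Lemma converts growth into matrix inequalities. The idea is that a direction of small curvature would produce two nearly optimal points that are far apart.

**Lemma 2.** *Under Assumption 1, $\Psi(y)\le\Lambda\underline\mu/2$, and*

$$\tilde Q^{1/2}\Pi_P\tilde Q^{1/2}\preceq\Lambda\Gamma_PH,\qquad A\Pi_DA^T\preceq\Lambda\Gamma_D\,AF^{-1}A^T.$$

*Proof.* Let $v^THv\le\underline\mu$. Then $z_iv_i^2/x_i\le x_iz_i$, so $|v|\le x$ and $x\pm v\in\mathcal B$. Moreover $\|v\|_Q^2\le\underline\mu$ and $\|Av\|_1\le\sqrt{m\delta\underline\mu}$. By (3.1) and (2.5),

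$$\tfrac12[\Phi(x+v)+\Phi(x-v)]\le\Phi(x)+\tfrac12\underline\mu+2R\sqrt{m\delta\underline\mu}\le\tfrac12\Lambda\underline\mu.$$

The parallelogram law and (2.8) give

$$\|\Pi_P\tilde Q^{1/2}v\|^2\le\tfrac12\sum_\pm\|\Pi_P\tilde Q^{1/2}(x\pm v-x^*)\|^2\le\Lambda\Gamma_P\underline\mu.$$

The first matrix inequality follows by homogeneity.

Now let $u^TAF^{-1}A^Tu\le\underline\mu$, and put $v=F^{-1}A^Tu$ and $a=\Theta^{-1}v$. Then $v^TFv\le\underline\mu$, so $|a|\le z$ and $\rho\|v\|_1\le\sqrt{n\rho\underline\mu}$. By Cauchy–Schwarz,

$$|((Q+\rho I)v)_i|^2\le(Q_{ii}+\rho)\underline\mu\le R^2.$$

Since $A^Tu=a+(Q+\rho I)v$, we obtain $\|A^T(y\pm u)\|_\infty\le3R$. For $x'\in\mathcal B$, identity (2.6) gives

$$\begin{aligned}L(x',y\pm u)&=L(x,y)\pm u^Tr_p+(z\mp a+r_d\mp\rho v)^T(x'-x)+\tfrac12\|x'-x\mp v\|_Q^2-\tfrac12\|v\|_Q^2\\ &\ge L(x,y)\pm u^Tr_p-(z\mp a)^Tx-2R\|r_d\|_1-2R\sqrt{n\rho\underline\mu}-\tfrac12\underline\mu.\end{aligned}$$

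Minimize over $x'$ and average the two signs. The terms $u^Tr_p$ and $a^Tx$ cancel, so (3.1) and (2.5) yield

$$\tfrac12[\Psi(y+u)+\Psi(y-u)]\le\tfrac12\Lambda\underline\mu.$$

The case $u=0$ bounds $\Psi(y)$. In general, the parallelogram law and (2.8) give $\|\Pi_DA^Tu\|^2\le\Lambda\Gamma_D\underline\mu$, and homogeneity completes the proof. ∎

### 3.1 Preconditioned normal equations

The following Theorem shows that the factor $\mu/\delta$ in (2.2) concerns only $d_D$ eigenvalues.

**Theorem 1.** *Let $\lambda_1\ge\dots\ge\lambda_m\ge1$ be the eigenvalues of $P_{NE}^{-1}\tilde M_{NE}$.*

*(i) If Assumption 1 holds and $\varepsilon=\tau\Lambda\Gamma_D/\alpha_F<1$, then $\lambda_j\le1/(1-\varepsilon)$ for all $j>d_D$. Here $\alpha_F=1$ if $Q$ is diagonal.*

*(ii) Along a regular sequence, for any $Q\succeq0$ and however fast $\delta$ decreases,*

$$\lambda_j=1+O(\mu)\qquad\text{for }j>d_D.$$

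*(iii) If in addition $C_E$ exceeds a constant depending only on the problem, $R$ and $\Lambda$, then $\lambda_j-1\asymp\mu/\delta$ for $j\le d_D$.*

*Proof.* The subspace $\mathcal U=\{u:\Pi_DA^Tu=A^Tu\}$ has codimension at most $d_D$. Suppose that $\|A^Tu\|^2\le K\,u^T\tilde M_{NE}u$ on $\mathcal U$. Then

$$u^T(\tilde M_{NE}-P_{NE})u\le\tau\|A^Tu\|^2\le\tau K\,u^T\tilde M_{NE}u\qquad(u\in\mathcal U).$$

If $\tau K<1$, the Courant–Fischer theorem gives $\lambda_j\le1/(1-\tau K)$ for $j>d_D$. By Lemma 2 and $F^{-1}\preceq\tilde G/\alpha_F$, we may take $K=\Lambda\Gamma_D/\alpha_F$. This proves (i).

For (ii) we show that $K=O(1)$ is also possible. Let $\mathcal N$ be the set of indices at which some optimal dual slack is positive. By averaging, there is $\bar y\in\mathcal Y^*$ such that $\bar z=\hat z(\bar y)$ is positive on all of $\mathcal N$. Considering small perturbations of $\bar y$ in (2.4), we find

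$$\ker\Pi_D=\{A^Tu:\ (A^Tu)_i=0\text{ for all }i\notin\mathcal N\}. \tag{3.3}$$

Restriction to the indices outside $\mathcal N$ is thus injective on $A^T\mathcal U$. So $\|A^Tu\|^2\le C\sum_{i\notin\mathcal N}(A^Tu)_i^2$ on $\mathcal U$, for a constant $C$.

Next, write $z=\hat z(y)+Q(x-x^*)-r_d$. For $i\notin\mathcal N$, Lemma 2 and (2.8) give

$$|\hat z(y)_i|\le\operatorname{dist}(A^Ty,A^T\mathcal Y^*)=O(\sqrt\mu).$$

By (2.7) and (3.1), $\|x-x^*\|_Q=O(\sqrt\mu)$. Therefore $z_i=O(\sqrt\mu)$ and $z_i/x_i\le z_i^2/\underline\mu=O(1)$. The entries $\tilde G_{ii}$ with $i\notin\mathcal N$ are thus bounded away from zero, which gives $K=O(1)$. Since $\tau=O(\mu)$, part (ii) follows.

For (iii), applying (2.6) to $(x^*,\bar y,\bar z)$ gives

$$\bar z^Tx\le L(x,\bar y)-f^*\le\Phi(x)+\bar y^Tr_p=O(\mu).$$

Hence $\tilde G_{ii}\le x_i^2/\underline\mu=O(\mu)$ for $i\in\mathcal N$. All these entries are dropped once $\mu\le1$, if $C_E$ is large enough. Fix a $d_D$-dimensional subspace that $A^T$ maps bijectively onto $\ker\Pi_D$. By (3.3), its vectors satisfy $u^TP_{NE}u=\delta\|u\|^2$. They also satisfy

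$$u^T(\tilde M_{NE}-P_{NE})u=u^TA\tilde GA^Tu\ge\frac{\|A^Tu\|^2}{\|\tilde Q\|+\rho+R^2/\underline\mu}\ge\frac{\underline\mu}{2R^2}\|A^Tu\|^2.$$

Courant–Fischer gives the lower bound in (iii), and (2.2) gives the upper bound. ∎

**Remark 1.** If $z^*$ is unique, the whole spectrum converges to one and the requirement $\mu/\delta=O(1)$ of [1] is unnecessary. If $z^*$ is not unique and $C_E$ is as in (iii), that requirement is necessary for a bounded spectrum.

### 3.2 Preconditioned augmented system

We first reduce the negative eigenvalues to a positive definite problem. The error in this reduction does not involve $\beta_{NE}$. The (1,1) block is left general for use in Section 3.3.

**Lemma 3.** *Let $\bar F\succ0$ and $\beta\ge1$ satisfy $F\preceq\beta\bar F$ and $A\bar F^{-1}A^T=A\tilde GA^T$. Put $\bar P=\operatorname{blkdiag}(\bar F,P_{NE})$, and let $h_1\le\dots\le h_n$ be the eigenvalues of $\bar F^{-1}H$. Then $\bar P^{-1}M_{AS}$ has $n$ negative eigenvalues $-t_n\le\dots\le-t_1$, and*

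$$\frac1{h_j}\le\frac1{t_j}\le\frac1{h_j}+\beta,\qquad j=1,\dots,n. \tag{3.4}$$

*Its other $m$ eigenvalues are at least $1/(1+\beta)$, and all eigenvalues have modulus at most $\beta+\sqrt{\beta_{NE}}$.*

*Proof.* After a congruence we may assume $\bar F=I$. Then

$$\delta I\preceq P_{NE}\preceq AA^T+\delta I\preceq\beta_{NE}P_{NE}.$$

The matrix $M_{AS}$ is quasi-definite, which gives the stated inertia. For $t>0$, the (2,2) block of $M_{AS}+t\bar P$ is positive definite. Its Schur complement is $-S(t)$, where

$$S(t)=F-tI+A^T(\delta I+tP_{NE})^{-1}A.$$

By Sylvester's law of inertia, the number of indices with $t_j\le t$ equals the number of nonpositive eigenvalues of $S(t)$. Since $S(t)\preceq H-tI$, we obtain $t_j\le h_j$.

For the other inequality put $t=t_j$. We may assume $t\beta<1$, as otherwise it is immediate. Define the positive definite matrices

$$U=(1-t^2)I+tF,\qquad V=I+\frac{t}{(1+t)\delta}A^TA.$$

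From $P_{NE}\preceq AA^T+\delta I$ and the Woodbury identity, $tS(t)\succeq U-V^{-1}$. The matrices $U-V^{-1}$ and $V-U^{-1}$ have the same inertia, because $V^{1/2}UV^{1/2}$ and $U^{1/2}VU^{1/2}$ have the same eigenvalues. So $V-U^{-1}$ has at least $j$ nonpositive eigenvalues. Direct calculation gives

$$V-U^{-1}=\frac{t}{1-t^2}\Big[FU^{-1}+\frac{1-t}{\delta}A^TA-tI\Big]\succeq\frac{t}{1-t^2}\big[(1-t\beta)H-tI\big].$$

Here we used $FU^{-1}\succeq F/(1+t\beta)\succeq(1-t\beta)F$ and $1-t\ge1-t\beta$. Thus $(1-t\beta)h_j\le t$, which completes (3.4).

For $0\le\lambda<1/(1+\beta)$, the Schur complement of the (1,1) block of $M_{AS}-\lambda\bar P$ satisfies

$$\delta I-\lambda P_{NE}+A(F+\lambda I)^{-1}A^T\succeq\Big(\frac1{1+\beta}-\lambda\Big)P_{NE}\succ0,$$

so $\lambda$ is not an eigenvalue. Finally, the block-diagonal and off-diagonal parts of $\bar P^{-1/2}M_{AS}\bar P^{-1/2}$ have norms at most $\beta$ and $\sqrt{\beta_{NE}}$, respectively. ∎

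Let $\mathcal W=\ker A\cap\ker Q$. Choose a $D$-orthonormal basis $w_1,w_2,\dots$ of $\mathcal W$ that diagonalizes the form $\tilde Q$. Order it so that the numbers $\nu_j=w_j^T\tilde Qw_j$ are nonincreasing, and set $\nu_j=0$ for $j>\dim\mathcal W$.

Let $\mathcal P_D$ be the $D$-orthogonal projector onto $\mathcal W$. The Stewart–Todd theorem [14, 15] states that, for a fixed subspace, these projectors are bounded uniformly over all positive diagonal $D$. Now $I-\mathcal P_D$ vanishes on $\mathcal W=\ker(Q+\delta_0^{-1}A^TA)$. Hence there is a constant $\chi$, depending only on $A$, $Q$ and $\delta_0$, such that

$$\|v-\mathcal P_Dv\|_{\tilde Q}^2\le\chi\,v^T(Q+\delta_0^{-1}A^TA)v\qquad\text{for all }v\text{ and }D. \tag{3.5}$$

We can now state the main result.

**Theorem 2.** *Let $-t_n\le\dots\le-t_1$ be the negative eigenvalues of $P_{AS}^{-1}M_{AS}$.*

*(i) At an arbitrary iterate,*

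$$\nu_j\le\frac1{t_j}\le\nu_j+1+\beta_F+\chi,\qquad j=1,\dots,n.$$

*(ii) Under Assumption 1, all eigenvalues other than $-t_1,\dots,-t_{d_P}$ lie in*

$$\Big[-\beta_F-\sqrt{\beta_{NE}},\ -\max\Big\{\alpha_F,\frac1{1+\beta_F+\Lambda\Gamma_P}\Big\}\Big]\ \cup\ I_+.$$

*(iii) If $d_P\ge1$, there is a constant $C$, depending only on the problem and $R$, such that under Assumption 1*

$$\frac{\underline\mu}{\underline\mu+R^2\|\tilde Q\|}\le t_1\le\dots\le t_{d_P}\le C\Lambda^2\underline\mu.$$

*(iv) If $d_P=0<\Gamma_P$, there is $\Delta>0$, depending only on the problem and $R$, with the following property. Every iterate satisfying Assumption 1, $\Delta/2\le\Lambda\underline\mu\le\Delta$ and $\delta\ge\underline\mu/R^2$ has*

$$\frac1{t_1}\ge\frac{\Gamma_P}{9\Lambda}.$$

*Proof.* We use Lemma 3 with $\bar F=\tilde F$ and $\beta=\beta_F$. It then suffices to estimate the numbers $h_j$.

(i) We have $Hw=Dw$ for $w\in\mathcal W$. Testing on the span of $w_1,\dots,w_j$ gives $1/h_j\ge1+\nu_j$ for $j\le\dim\mathcal W$. For larger $j$ the lower bound is trivial.

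Conversely, let $v$ be $D$-orthogonal to all $w_i$ with $i<j$. Then $\|\mathcal P_Dv\|_{\tilde Q}\le\sqrt{\nu_j}\,\|v\|_D$. By (3.5), $\delta\le\delta_0$ and Cauchy–Schwarz,

$$\|v\|_{\tilde Q}^2\le\big(\sqrt{\nu_j}\,\|v\|_D+\sqrt\chi\,\|v\|_{H-D}\big)^2\le(\nu_j+\chi)\|v\|_H^2.$$

Adding $\|v\|_D^2\le\|v\|_H^2$ gives

$$\|v\|_{\tilde F}^2\le(1+\nu_j+\chi)\|v\|_H^2. \tag{3.6}$$

These vectors form a subspace of codimension at most $j-1$, so $1/h_j\le1+\nu_j+\chi$.

(ii) The vectors with $\Pi_P\tilde Q^{1/2}v=\tilde Q^{1/2}v$ form a subspace of codimension at most $d_P$. On it, Lemma 2 gives $\|v\|_{\tilde F}^2\le(1+\Lambda\Gamma_P)\|v\|_H^2$. Hence

$$1/h_j\le1+\Lambda\Gamma_P\qquad\text{for }j>d_P. \tag{3.7}$$

Combine this with (3.4) and (2.3).

(iii) Since $z_i/x_i\ge\underline\mu/R^2$, we have $\tilde F\preceq(1+R^2\|\tilde Q\|/\underline\mu)D$. The lower bound follows from $D\preceq F$ and $t_1\ge\alpha_F$.

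For the upper bound, (2.5) implies $16R^2n\rho\le\Lambda^2\underline\mu$. Every $v$ with $\|v\|_\infty\le2R$ therefore satisfies

$$\|v\|_D^2=\sum_i\frac{z_i^2v_i^2}{x_iz_i}+\rho\|v\|^2\le\frac{(z^T|v|)^2}{\underline\mu}+\frac{\Lambda^2\underline\mu}4. \tag{3.8}$$

Choose $\bar x$ in the relative interior of $\mathcal X^*$, close enough to $x^*$ to lie in $\mathcal B$. The direction space of $\mathcal X^*$ lies in $\mathcal W$, and contains a $d_P$-dimensional subspace $\mathcal V$ on which $\tilde Q$ is definite. There is $r>0$ such that $\bar x\pm v\in\mathcal X^*$ for all $v\in\mathcal V$ with $\|v\|_{\tilde Q}=r$.

Such vectors satisfy $|v|\le\bar x$, and $z^T\bar x\le\Lambda\underline\mu/2$ by (3.2). So (3.8) gives $\|v\|_H^2=\|v\|_D^2\le\Lambda^2\underline\mu/2$. Consequently $t_{d_P}\le h_{d_P}\le\Lambda^2\underline\mu/(2r^2)$.

(iv) By minimality of $\Gamma_P$, there is $x'\in\mathcal B$ such that $v=x'-x^*$ satisfies $\|v\|_{\tilde Q}^2>\Gamma_P\Phi(x')$. Put $\Delta=\Phi(x')$, which is positive by (2.8). From (2.7),

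$$\|v\|_Q^2\le2\Delta,\qquad \|Av\|^2/\delta\le\Delta^2/\underline\mu\le2\Lambda\Delta.$$

By (3.2), $z^T|v|\le z^Tx'+z^Tx^*\le\Delta+\Lambda\underline\mu$. So (3.8) gives $\|v\|_D^2\le(\frac92+\frac14)\Lambda\Delta$. Summing, and using $\Lambda\ge1$, we obtain $\|v\|_H^2\le9\Lambda\Delta$. Therefore $1/t_1\ge1/h_1\ge\Gamma_P/(9\Lambda)$. ∎

**Remark 2.** Along a regular sequence with $\delta\asymp\mu$, the spectrum stays in fixed bounded intervals excluding zero *if and only if* the quadratic variables have unique optimal values. Otherwise exactly $d_P$ eigenvalues tend to zero, each at the rate $\mu$. Part (iv) shows that the linear dependence on $\Gamma_P$ in (ii) is genuine.

**Remark 3.** The gain over (2.3) can be unbounded. Take $Q=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, $A=[1\ \ 1]$, $b=2$ and $c=0$. On the central path $x=(1,1)^T$ and $z=(\mu,\mu)^T$, so $\alpha_F=(\mu+\rho)/(1+\mu+\rho)\to0$ when $\rho=O(\mu)$. However, $\mathcal W=\{0\}$, and part (i) bounds $t_1$ away from zero at every iterate.

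**Remark 4.** No other diagonal choice of the (1,1) block avoids the small eigenvalues. Let $P=\operatorname{blkdiag}(P_1,P_2)\succ0$ with $P_1$ diagonal, and let $\varrho$ be the spectral radius of $P^{-1}M_{AS}$. Testing with coordinate vectors gives $\tilde F\preceq\varrho P_1$. The proof of $t_j\le h_j$ in Lemma 3 applies to any positive definite blocks, so $P^{-1}M_{AS}$ has an eigenvalue of modulus at most $\varrho h_1$. Its ratio of extreme eigenvalue moduli is thus at least $1/h_1\ge1/t_1-\beta_F$, where $h_1$ and $t_1$ refer to $P_{AS}$.

### 3.3 Low-rank update of the $P_{AS}$ preconditioner

In view of Remark 4, we correct the (1,1) block by a low-rank term. For $0\le p\le\dim\mathcal W$, define

$$\bar F^{-1}=\tilde G+\sum_{j=1}^pw_jw_j^T,\qquad \bar P_{AS}=\begin{bmatrix}\bar F&0\\0&P_{NE}\end{bmatrix}.$$

The sparse Cholesky factor of $P_{NE}$ is unchanged.

**Theorem 3.** *At an arbitrary iterate, the eigenvalues of $\bar P_{AS}^{-1}M_{AS}$ lie in*

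$$\Big[-B,\ -\frac1{2+\beta_F+\chi+\nu_{p+1}}\Big]\cup\Big[\frac1{2+\beta_F},\ B\Big],\qquad B=1+\beta_F+\sqrt{\beta_{NE}}.$$

*Under Assumption 1, the choice $p=d_P$ gives $\nu_{p+1}\le\Lambda\Gamma_P$. Along a regular sequence, any positive definite preconditioner that differs from $P_{AS}$ by a matrix of rank less than $d_P$ leaves an eigenvalue of modulus $O(\mu)$.*

*Proof.* Since $Aw_j=0$, we have $A\bar F^{-1}A^T=A\tilde GA^T$. The vectors $F^{1/2}w_j$ are orthonormal, so $F^{1/2}\bar F^{-1}F^{1/2}\preceq(\beta_F+1)I$. Lemma 3 thus applies with $\beta=\beta_F+1$.

Write $v=u+\sum_{j\le p}a_jw_j$, where $u$ is $D$-orthogonal to $w_1,\dots,w_p$. Then $\|v\|_H^2=\|u\|_H^2+\sum a_j^2$. With $g=\bar Fv$, Cauchy–Schwarz gives

$$\|v\|_{\bar F}^2=g^Tu+\sum_{j\le p}a_j\,g^Tw_j\le\|g\|_{\bar F^{-1}}\Big(\|u\|_{\tilde F}^2+\sum_{j\le p}a_j^2\Big)^{1/2}.$$

Since $\|g\|_{\bar F^{-1}}=\|v\|_{\bar F}$, applying (3.6) to $u$ yields $\bar F\preceq(1+\nu_{p+1}+\chi)H$. Lemma 3 now gives the intervals.

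We have $d_P\le\dim\mathcal W$. If equality holds, then $\nu_{d_P+1}=0$. Otherwise, the proof of Theorem 2(i) and (3.7) give $1+\nu_{d_P+1}\le1+\Lambda\Gamma_P$.

For the last claim, let $t=t_{d_P}=O(\mu)$ be as in Theorem 2(iii). The matrix $M_{AS}+tP_{AS}$ has at least $m+d_P$ nonnegative eigenvalues. If $\operatorname{rank}(P-P_{AS})<d_P$, then $M_{AS}+tP$ has at least $m+1$ of them. As $P^{-1}M_{AS}$ is nonsingular with exactly $m$ positive eigenvalues, it has an eigenvalue in $[-t,0)$. ∎

**Remark 5.** The update requires no knowledge of the solution. Fix $\bar\nu\ge0$ and let $p$ be the number of $\nu_j$ exceeding $\bar\nu$. The spectrum is then bounded, and bounded away from zero, in terms of $A$, $Q$, $\delta_0$, $\bar\nu$ and $C_E\mu/\delta$ alone. This holds for all $b$, $c$, $\Theta$ and $\rho$, and so extends the $\mu$-independence of [1] to every convex QP with no assumption on the iterates. The additional costs are one basis of $\mathcal W$, an eigenproblem of order $\dim\mathcal W$ per outer iteration, and $O(np)$ operations per MINRES step.

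**Remark 6.** Suppose the spectrum lies in $[-B,-t]\cup[t',B]$ with $0<t,t'\le1\le B$. The polynomial $\lambda^2+(t-t')\lambda$ vanishes at zero and maps this set into $[tt',2B^2]$. Composing it with a Chebyshev polynomial shows that MINRES reduces the preconditioned residual norm by a factor $\epsilon$ within $2+B\sqrt{2/(tt')}\,\ln(2/\epsilon)$ steps. With (2.3), this estimate grows like $\mu^{-1/2}$ whenever $\alpha_F\asymp\mu$. With the intervals of Remark 5 it is bounded as long as $C_E\mu/\delta$ is.

## 4 Randomly Perturbed Problems

The constants $\chi$, $\Gamma_P$ and $\Gamma_D$ can be large for particular data. In the spirit of smoothed analysis [18], we now perturb only $c$ or only $b$, leaving $A$ and $Q$ arbitrary. A random vector is *$\phi$-smooth* if its components are independent and have densities bounded by $\phi$. Examples are a fixed vector plus uniform noise on $[0,1/\phi]^n$, or plus independent Gaussian noise of variance $1/(2\pi\phi^2)$.

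The following Lemma is a form of the quantitative Alexandrov theorem in [17, Section 9], and a continuous analogue of the isolating lemma in [19]. We prove it to obtain the constant that we need.

**Lemma 4.** *Let $\Omega\subset\mathbb R^n$ be a nonempty compact subset of an axis-parallel cube of side $\ell$. Let $\omega$ be continuous on $\Omega$, let $\xi$ be $\phi$-smooth, and let $g_1,\dots,g_n\ge0$. With probability at least $1-\phi\ell\sum_ig_i$, there is $v^\circ\in\Omega$ such that*

$$\omega(v)-\xi^Tv\ge\omega(v^\circ)-\xi^Tv^\circ+\tfrac12\sum_ig_i(v_i-v_i^\circ)^2\qquad\text{for all }v\in\Omega. \tag{4.1}$$

*Proof.* The set of $\xi$ satisfying (4.1) is closed, and it shrinks as the $g_i$ increase. By a limit we may therefore assume that all $g_i>0$. Replace $v_i$ by $\sqrt{g_i}\,v_i$ and $\xi_i$ by $\xi_i/\sqrt{g_i}$. The weights become one, the side lengths become $\ell_i=\sqrt{g_i}\,\ell$, and the density bounds become $\phi_i=\sqrt{g_i}\,\phi$.

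Define the finite convex function

$$\psi(a)=\max_{v\in\Omega}\{a^Tv+\tfrac12\|v\|^2-\omega(v)\}.$$

Let $T=(I+\partial\psi)^{-1}$ be its proximal map, and let $S=I-T$. Both maps are monotone and Lipschitz, and $S(\xi)\in\partial\psi(T(\xi))\subset\operatorname{conv}\Omega$.

Suppose $\psi$ is differentiable at $a=T(\xi)$. Every maximizer defining $\psi(a)$ is a subgradient, so it equals $v^\circ=S(\xi)$. Substituting $a=\xi-v^\circ$ into the maximality of $v^\circ$ gives (4.1).

Thus (4.1) can fail only on $T^{-1}(N)$, where $N$ is the null set on which $\psi$ is not differentiable. By the area formula [20], $\det T'=0$ almost everywhere on $T^{-1}(N)$. There the Jacobian $S'$ fixes a unit vector. Monotonicity makes the quadratic form of $S'$ nonnegative. Hence $\operatorname{Tr}S'\ge0$ almost everywhere, and $\operatorname{Tr}S'\ge1$ almost everywhere on $T^{-1}(N)$.

Finally, $S_i$ is nondecreasing in $\xi_i$ and takes values in an interval of length $\ell_i$. Integrating first in $\xi_i$ bounds the failure probability by

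$$\sum_i\mathbb E\,\frac{\partial S_i}{\partial\xi_i}\le\sum_i\phi_i\ell_i=\phi\ell\sum_ig_i.\qquad∎$$

**Theorem 4.** *Fix $A$, $Q$, $R$ and $\theta\in(0,1)$. Each of the following holds with probability at least $1-\theta$, simultaneously for all iterates and all $\Lambda$ satisfying Assumption 1.*

*(i) If $b$ is fixed and $c$ is $\phi$-smooth, every eigenvalue of $P_{AS}^{-1}M_{AS}$ lies in*

$$\Big[-\beta_F-\sqrt{\beta_{NE}},\ -\Big(1+\beta_F+\frac{2\Lambda R\phi\operatorname{Tr}(Q)}{\theta}\Big)^{-1}\Big]\ \cup\ I_+.$$

*(ii) If $Q$ is diagonal, $c$ is fixed and $b=A\xi$ with $\xi$ $\phi$-smooth, every eigenvalue of $P_{NE}^{-1}\tilde M_{NE}$ lies in $[1,1/(1-\varepsilon)]$ whenever $\varepsilon=6n\Lambda R\phi\tau/\theta<1$.*

*Proof.* (i) If $Q=0$, then $d_P=\Gamma_P=0$ and Theorem 2(ii) applies. Otherwise let $g=\theta/(2R\phi\operatorname{Tr}(Q))$, and apply Lemma 4 with

$$\Omega=\mathcal B,\qquad \xi=-c,\qquad \omega(v)=\tfrac12v^TQv+2R\|Av-b\|_1,\qquad g_i=gQ_{ii}.$$

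Suppose (4.1) holds and there is an $R$-bounded optimal triple. Since $\Phi\ge0$ on $\mathcal B$, we have $\Phi(v)\ge\frac g2\|v-v^\circ\|_{\tilde Q}^2$ there. Thus $\tilde Q^{1/2}v=\tilde Q^{1/2}v^\circ$ on $\mathcal X^*\cap\mathcal B$. Every segment from $x^*$ to another solution starts inside $\mathcal B$, so $d_P=0$. Also $\Gamma_P\le1/g$, and Theorem 2(ii) gives the claim.

(ii) Let $\omega(v)=\max_{x'\in\mathcal B}\{v^Tx'-f(x')\}$. Then $\Psi(y')=f^*+\omega(A^Ty')-\xi^TA^Ty'$. Apply Lemma 4 with $\Omega=\operatorname{range}(A^T)\cap[-3R,3R]^n$ and $g_i=\theta/(6nR\phi)$. The same argument gives $d_D=0$ and $\Gamma_D\le6nR\phi/\theta$. Now apply Theorem 1(i) with $\alpha_F=1$. ∎

**Remark 7.** The events do not refer to the iterates, so the algorithm may depend on the random data in any way. The inner endpoint in (i) contains neither $\mu$ nor a condition number of $A$ or $Q$. The bound in (ii) contains neither $\delta$ nor $\sigma_{\max}(A)$.

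The last term in the bound of Theorem 4(i) has the correct order in all its parameters.

**Proposition 1.** *Let $n=2m$, $0<q\le1$, $R\phi\ge2$, $0<\theta\le1/2$ and $\Lambda\ge12n$. There is a problem with $\operatorname{Tr}(Q)=qn$ and $\phi$-smooth costs for which, with probability at least $\theta$, some iterate satisfying Assumption 1 has*

$$\frac1{t_1}\ge\frac{\Lambda R\phi\operatorname{Tr}(Q)}{120\,\theta}.$$

*Proof.* Put $\sigma=1/\phi\le R/2$, and let $\xi$ be uniform on $[0,\sigma]^n$. Take

$$A=I_m\otimes[1\ \ 1],\qquad Q=qA^TA,\qquad b=R\mathbf 1,\qquad c=\xi-qR\mathbf 1.$$

Then $c+Qx=\xi$ whenever $Ax=b$, and the problem splits into $m$ pairs of variables. Taking each $y_j^*$ to be the smaller $\xi_i$ in its pair gives an $R$-bounded optimal triple.

Let $\Delta=\min_j|\xi_{2j-1}-\xi_{2j}|$. The event $0<\Delta\le2\theta\sigma/n$ has probability

$$1-(1-2\theta/n)^n\ge1-e^{-2\theta}\ge\theta.$$

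On this event put $\mu=12R\Delta/\Lambda\le R\sigma/2$. In a pair attaining $\Delta$, set both $x_i=R/2$ and both $z_i=2\mu/R$, and let $y_j$ be the mean of the two $\xi_i$ minus $2\mu/R$. In each other pair set $z_i=\xi_i-y_j>0$ and $x_i=\mu/z_i$, choosing $y_j$ so that the two $x_i$ sum to $R$.

In every pair the smaller $z_i$ is at most $2\mu/R\le\sigma$. Hence $z_i\le2\sigma$ and $|y_j|\le\sigma$, so the triple is $R$-bounded. Moreover $x_iz_i=\mu$, $r_p=0$ and $\|r_d\|_1=\Delta$.

Choose $\rho=\delta>0$ so small that the last term on the left of (2.5) is at most one. Then $\rho\le\mu/R^2\le1/4$, and so $(q+\rho)\mu\le R^2$. The left side of (2.5) is at most $2+2n+\Lambda/2\le\Lambda$. Assumption 1 therefore holds.

The vector $(1,-1)$ on the selected pair lies in $\mathcal W$, and there $D_{ii}\le5\mu/R^2$. By Theorem 2(i),

$$\frac1{t_1}\ge\nu_1\ge\frac{qR^2}{5\mu}=\frac{qR\Lambda}{60\Delta}\ge\frac{qnR\Lambda}{120\,\theta\sigma}.\qquad∎$$

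## 5 Concluding Remarks

We have determined how the preconditioners of [1] behave on general convex quadratic programs. The small eigenvalues of the preconditioned augmented matrix are counted by the primal solution set, and the outliers of the preconditioned normal equations by the dual solution set. A correction of optimal rank gives a $\mu$-independent spectrum for every convex QP while retaining the sparsified Cholesky factor. Under random perturbation of the costs, the original preconditioner already has this property, with an explicit bound of sharp order.

These results are theoretical, and we have not tested the update numerically. Its cost makes it most attractive when $\ker A\cap\ker Q$ has moderate dimension. Theorem 2(i) and the intervals of Theorem 3 hold at every iterate. The bounds involving $\Lambda$ are uniform only in the path-following regime, which heuristic implementations need not enforce. Likewise, Proposition 1 concerns the set of admissible iterates and not the trajectory of a particular code.
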